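\documentclass{llncs}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\sem}[1]{[\hspace*{-1.2pt}[#1]\hspace*{-1.2pt}]}
\newcommand{\SE}{{\it SE}[U]}
\newcommand{\ME}{{\it ME}[U]}
\newcommand{\GE}{{\it GE}[U]}
\newcommand{\Prog}{{\it Prog}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\wrap}{\mathcal{W}}
\newcommand{\tab}{\mathcal{T}}
\newenvironment{proofof}[1]{\begin{trivlist}\item[\hskip\labelsep
  {\bf Proof of #1.}]}{\qed\end{trivlist}}

\begin{document}

\title{Black-Box Lower Bounds for the Exact Bounding Problem of
  Shannon Information Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Yasuoka and Terauchi showed that deciding whether a program leaks at
most a given amount is not a $k$-safety problem, and that it is
PP-hard for loop-free boolean programs.  For min entropy and guessing
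entropy with uniform inputs, the first obstacle disappears if self
composition is combined with counting: one count over two copies of
the program suffices.  We prove that the exact problem for Shannon
entropy is different.  Fix any bound $q>0$, let the secret be a
uniform $n$-bit string, and consider black-box queries that count
tuples of input/output traces satisfying a condition with boundedly
many quantifier alternations.  Deciding the bound by comparing one
count with a threshold needs $2^{\Omega(n)}$ copies.  Deciding it from
adaptively chosen exact counts needs $\Omega(n)$ copies or
$2^{\Omega(n)}$ queries.  Both results are unconditional.  They follow
from a construction that encodes weighted thresholds of arbitrary
functions of counts in a doubly exponentially small deviation of the
flow from $q$.  The construction also makes the problem
$\PP^{\PP}$-hard for loop-free programs that may call a fixed,
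non-explicit library, and this holds relative to every further oracle.
We match this, up to randomized Turing reductions, by a relativizing
$\BPP^{\PP^{\PP}}$ upper bound for rational $q$.  For programs without
a library, only the upper bound applies.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A program that reads a secret $H$ and publishes an output $O$ may
reveal something about the secret.  Quantitative information flow
assigns a number to this leak, and the \emph{bounding problem} asks
whether the number is at most a given $q$.  With the uniform
distribution $U$ on the inputs, the usual measures are $\SE$, $\ME$,
and $\GE$, which are based on Shannon entropy, min entropy, and
guessing entropy.

Yasuoka and Terauchi~\cite{yt} proved two kinds of hardness for these
problems.  First, none is a $k$-safety property, and so none reduces
to an assertion about a fixed number $k$ of runs by self
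composition~\cite{bdr,ta}.  Second, all are PP-hard for loop-free
boolean programs.  Neither result excludes composing a few copies of
the program and then \emph{counting} the runs that satisfy an
assertion.

For example, let $H$ range over $\{0,\dots,11\}$ in the following
programs.
\[
\begin{array}{l}
M_1\equiv{\sf if}\;H<1\;{\sf then}\;O:=0\;{\sf else\;if}\;H<6\;
 {\sf then}\;O:=1\;{\sf else}\;O:=2\\
M_2\equiv{\sf if}\;H<2\;{\sf then}\;O:=0\;{\sf else\;if}\;H<5\;
 {\sf then}\;O:=1\;{\sf else}\;O:=2
\end{array}
\]
They divide the secrets into classes of sizes $1,5,6$ and $2,3,7$.  In
both programs, three secrets are the least in their class, which gives
$\ME=\log 3$.  In both, $82$ ordered pairs of secrets have different
outputs, which gives $\GE=82/24$.  Each of these counts involves only
two copies of the program.  They do not determine the Shannon flow,
which is about $1.325$ for $M_1$ and $1.384$ for $M_2$.  Exact methods
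for the Shannon flow count the preimages of each output, and may need
exponentially many counts~\cite{bkr,lai}.  This paper asks whether
better chosen counts on a larger self composition could replace them.

Our results are as follows.  In the first three, $q>0$ is any fixed
real and the programs have no low security inputs.  The first two
concern $n$-bit secrets and counts that see only input/output traces,
with a bounded number of quantifier alternations in the counted
condition.
\begin{itemize}
\item Deciding $\SE(M)\le q$ by comparing one count with a threshold
  needs $2^{\Omega(n)}$ copies of $M$ (Theorem~\ref{thm:threshold}).
\item Deciding it from the exact values of adaptively chosen counts
  needs $\Omega(n)$ copies or $2^{\Omega(n)}$ counts, even with
  randomization (Theorem~\ref{thm:adaptive}).
\item For loop-free boolean programs that may call a certain fixed
  library, the problem is hard for $\PP^{\PP}$, relative to every
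  further oracle (Theorem~\ref{thm:hard}).
\item For rational $q$, the problem for loop-free boolean programs is
  in $\BPP^{\PP^{\PP}}$, and this holds relative to every library
  (Theorem~\ref{thm:upper}).
\end{itemize}
Thus, when library calls are allowed, PP-hardness can be raised by one
level of the counting hierarchy and, up to randomized Turing
reductions, no further.  For programs without libraries, the last
result lowers the fourth-level upper bound of Chadha and
Ummels~\cite{cu}, but we prove no new complexity lower bound.

The lower bounds share one construction
(Theorem~\ref{thm:universal}), which is the main contribution.  The
Shannon flow is determined by $\sum_o c_o\log c_o$, where $c_o$ counts
the secrets with output $o$.  We show that comparing this particular
sum with a constant is as expressive as comparing a sum of
\emph{arbitrary} functions of counts with a constant.  The simulation
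takes place exponentially far down the binary expansion of the flow.
So our lower bounds concern exact checking, the subject of~\cite{yt},
and do not apply to approximation.

Section~\ref{sec:prelim} gives the definitions.
Section~\ref{sec:counting} describes the construction and the lower
bounds for self composition, and Section~\ref{sec:complex} turns to
loop-free boolean programs.  Section~\ref{sec:discussion} discusses
the limits of the results, Section~\ref{sec:related} covers related
work, and Section~\ref{sec:concl} concludes.  The proofs of the
theorems are in Appendix~\ref{app}.

\section{Preliminaries}
\label{sec:prelim}

Programs are deterministic and terminating.  A program $M$ maps a high
security input $h\in\mathbb H$, also called a secret, and a low
security input $\ell\in\mathbb L$ to an output.  Both domains are
finite.  The set of \emph{traces} of $M$ is
$\sem M=\{((h,\ell),M(h,\ell))\mid h\in\mathbb H,\ell\in\mathbb L\}$.
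We write $\log$ for the logarithm in base $2$.

\subsection{Bounding Problem}

Let $c_{o,\ell}=|\{h\mid M(h,\ell)=o\}|$.  For uniform inputs, the
three measures have the following closed forms~\cite{yt}, which we
take as definitions.
\begin{definition}[Quantitative Information Flow]
With $0\log 0=0$,
\begin{align*}
\SE(M)&=\log|\mathbb H|-\frac1{|\mathbb H||\mathbb L|}
  \sum_{o,\ell}c_{o,\ell}\log c_{o,\ell},\\
\ME(M)&=\log\frac{|\{(o,\ell)\mid c_{o,\ell}>0\}|}{|\mathbb L|},\\
\GE(M)&=\frac{|\mathbb H|}2-\frac1{2|\mathbb H||\mathbb L|}
  \sum_{o,\ell}c_{o,\ell}^2 .
\end{align*}
\end{definition}
The Shannon bounding problem is
$B_{\it SE}[U]=\{(M,q)\mid\SE(M)\le q\}$.  We write $\Prog_n$ for the
set of all programs that have $\mathbb H=\{0,1\}^n$, no low security
input, and outputs in $\{0,1\}^{n+1}$.

\subsection{Wrappers}

Our hard programs make three calls to an unknown predicate
$\psi:\{0,1\}^m\times\{0,1\}^m\to\{0,1\}$.  We write
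$\#\psi(u)=|\{y\mid\psi(u,y)=1\}|$.
\begin{definition}[Wrapper]
An $(m,n)$-wrapper $\wrap$ assigns to each $h\in\{0,1\}^n$ three
arguments for $\psi$ and a function $\{0,1\}^3\to\{0,1\}^{n+1}$.  On
input $h$, the program $\wrap^\psi\in\Prog_n$ evaluates $\psi$ at the
three arguments and outputs the value of the function on the results.
\end{definition}

\section{K-Counting Property}
\label{sec:counting}

We extend $k$-safety by allowing the verifier to count.
\begin{definition}[Counting Query]
A $(k,d)$-query, for $k\ge1$, consists of a number $j\le k$,
quantifiers $Q_{j+1},\dots,Q_k\in\{\forall,\exists\}$ that form at most
$d$ blocks, and a relation $\phi$ on $k$-tuples of traces.  Its value
on $M$ is
\[
\bigl|\{(t_1,\dots,t_j)\in\sem M^j\mid
 Q_{j+1}t_{j+1}\in\sem M\cdots Q_kt_k\in\sem M.\;
 \phi(t_1,\dots,t_k)\}\bigr| .
\]
A property of programs with given domains is a \emph{$(k,d)$-counting
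property} if there are a $(k,d)$-query and a number $\theta$ such that
the property holds exactly when the value is at most $\theta$.
\end{definition}
We call $k$ the number of copies.  The relation $\phi$ and the number
$\theta$ may depend on the domains and on $q$ in any way.  Auxiliary
counted or quantified variables can be represented by the secrets of
further copies, and are charged accordingly.  On fixed domains, a
$k$-safety property is a $(k,0)$-counting property with $\theta=0$,
because it says that no $k$-tuple of traces is a counterexample.

The counts used in Section~\ref{sec:intro} work for all programs and
all $q$.  We have $\GE(M)\le q$ iff at most $2q|\mathbb H||\mathbb L|$
pairs of traces have equal low security inputs and different outputs.
This is a $(2,0)$-counting property.  After ordering $\mathbb H$, we
have $\ME(M)\le q$ iff at most $2^q|\mathbb L|$ traces $t_1$ satisfy
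\[
\forall t_2.\;(\ell_1=\ell_2\wedge o_1=o_2)\Rightarrow h_1\le h_2,
\qquad\text{where }t_i=((h_i,\ell_i),o_i).
\]
This is a $(2,1)$-counting property.  It also covers the channel
capacity of programs without low security inputs, which equals
$\ME$~\cite{smith}.

\subsection{Universality of the Shannon Bound}

The next theorem is the source of all our lower bounds.
\begin{theorem}
\label{thm:universal}
For every real $q>0$ there is a positive integer $\kappa$ with the
following property.  Let $m\ge1$ and $n\ge\kappa m$.  For each
$u\in\{0,1\}^m$, let $w_u:\{0,\dots,2^m\}\to\mathbb Z$ be any function
with $|w_u|\le2^{2^m}$.  Then there is an $(m,n)$-wrapper $\wrap$ such
that, for every $\psi$,
\[
\SE(\wrap^\psi)\le q\quad\text{iff}\quad\sum_u w_u(\#\psi(u))>0 .
\]
Moreover, $|\SE(\wrap^\psi)-q|\le2^{-2^m}$ for every $\psi$.
\end{theorem}
For instance, the bound may hold exactly when $\psi$ has an odd number
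of solutions with $u=0^m$.

We outline the construction.  Let $x$ be the density of a predicate.
With two calls, a wrapper can form an output class whose size is
proportional to $1-2tx+x^2$, for rational $t\in[-1,1]$.  When the
contribution of this class to $\sum c_o\log c_o$ is expanded in $x$,
the parameter $t$ enters through the Chebyshev polynomials $T_j(t)$.
Prescribing the weighted sums of $T_j(t)$ over a list of classes thus
produces a small multiple of any desired polynomial in $x$.  The
multiple is doubly exponentially small in $m$, while only $2^{O(m)}$
secrets are available, so the sums must be met with great precision by
small integers.  We obtain corrections of every required magnitude
from one pair of sets with many equal power sums, like $\{1,5,6\}$ and
$\{2,3,7\}$ above.  The corrections use negative multiplicities.  We
remove these with a reserve of classes whose size can be fixed before
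the corrections are chosen.

\subsection{Lower Bounds on the Number of Copies}

Yasuoka and Terauchi show that $B_{\it SE}[U]$ with a constant bound is
not $k$-safety for any $k$.  For min entropy and guessing entropy, we
have just seen that counting brings the number of copies down to two.
For Shannon entropy, it remains exponential.
\begin{theorem}
\label{thm:threshold}
For every real $q>0$ and every $d\ge0$, there is $c>0$ such that, for
all large $n$, the set $\{M\in\Prog_n\mid\SE(M)\le q\}$ is not a
$(k,d)$-counting property for any $k\le2^{cn}$.
\end{theorem}
Trivially, $2^n$ copies suffice.  A model counter returns more than
the result of one comparison, so we also consider procedures that
receive exact values, choose later queries accordingly, and compute
without restriction between queries.
\begin{theorem}
\label{thm:adaptive}
For every real $q>0$, there is $c>0$ such that the following holds for
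every fixed $d$ and all large $n$.  Suppose that a randomized
procedure accesses $M\in\Prog_n$ only through the values of
$(k,d)$-queries with $k\le cn$, and decides $\SE(M)\le q$ with error
at most $1/3$ on every such $M$.  Then it makes more than $2^{cn}$
queries in the worst case.
\end{theorem}

\section{Complexities for Loop-free Boolean Programs}
\label{sec:complex}

Loop-free boolean programs are built from assignments of boolean
formulas, sequencing, and conditionals~\cite{yt}.  Temporary variables
are initialized at the start and cleared at the end.  A
\emph{library} is a set $A\subseteq\{0,1\}^*$.  A program with library
$A$ may also use statements $x:=A(y_1,\dots,y_r)$, which test
membership in $A$.  The empty library gives the programs
of~\cite{yt}.  We write $A\oplus A'$ for the disjoint union of two
libraries.

The levels of the counting hierarchy are $\mathrm C_1\mathrm P=\PP$,
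$\mathrm C_2\mathrm P=\PP^{\PP}$, and so on.  For the empty library,
the following bounds have been published.
\begin{itemize}
\item[(1)] $B_{\it SE}[U]$ is hard for the first level~\cite{yt}.
\item[(2)] $B_{\it SE}[U]$ with rational $q$ belongs to the fourth
  level~\cite{cu}.
\end{itemize}
Storing the wrappers of Theorem~\ref{thm:universal} in a library gives
hardness for the second level.
\begin{theorem}
\label{thm:hard}
For every real $q>0$, there is a library $\tab$ such that the
following holds for every $A$, with $B=\tab\oplus A$.  Deciding
$\SE(M)\le q$ for loop-free boolean programs with library $B$ and
without low security inputs is hard for $\PP^{\PP^B}$ under
polynomial-time many-one reductions.  If $q$ is rational, $\tab$ can
be chosen decidable.
\end{theorem}
Note that $\tab$ is chosen before $A$, and that the class
$\PP^{\PP^B}$ has access to $\tab$ too.  So the theorem is not
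obtained by storing answers in the library.  The next result shows
that the second level is the right one.
\begin{theorem}
\label{thm:upper}
For every library $A$, the problem $B_{\it SE}[U]$ for loop-free
boolean programs with library $A$ is in $\BPP^{\PP^{\PP^A}}$.  Here low
security inputs are allowed, and $q$ is a rational given in binary.
\end{theorem}
Hence, for rational $q$, the problem of Theorem~\ref{thm:hard} is
equivalent to the complete problems of $\PP^{\PP^B}$ under randomized
polynomial-time Turing reductions.  For the empty library,
Theorem~\ref{thm:upper} places the problem in
$\BPP^{\mathrm C_2\mathrm P}\subseteq\mathrm C_3\mathrm P$.  It is not
hard for $\mathrm C_3\mathrm P$ unless the hierarchy collapses, because
$\PP^{\BPP^X}=\PP^X$ for every oracle $X$~\cite{kstt}, and hardness
would therefore give $\mathrm C_4\mathrm P=\mathrm C_3\mathrm P$.

\section{Discussion}
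\label{sec:discussion}

\subsection{The Role of the Library}

The wrappers come from a pigeonhole argument followed by exponentially
many corrections, and we do not know whether they have polynomial-size
circuits.  If such circuits could be generated in polynomial time for
some $q$, Theorem~\ref{thm:hard} would hold for that $q$ without
$\tab$.  We leave this open.  Similarly,
Theorems~\ref{thm:threshold} and~\ref{thm:adaptive} are, like
$k$-safety, statements about traces.  They do not restrict methods
that inspect the program text.

\subsection{Stronger Queries}

Extending Theorem~\ref{thm:adaptive} to every polynomial number of
copies, even for a single query, would separate the nonuniform circuit
classes $\mathrm{ACC}^0$ and $\mathrm{TC}^0$.  Indeed, the condition
$\SE(M)\le q$ compares $\prod_o c_o^{c_o}$ with a constant, and so is a
$\mathrm{TC}^0$ function of the table of $M\in\Prog_n$.  If it were in
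$\mathrm{ACC}^0$, it would be determined by how many of $2^{\poly(n)}$
conjunctions, each of $\poly(n)$ literals, are true~\cite{bt}.  One
$(\poly(n),0)$-query finds this number, using some copies to name a
conjunction and the rest to read its literals.

Our queries have their quantifiers inside the count.  We make no claim
about properties that also quantify outside it, such as those
of~\cite{fht}.

\section{Related Work}
\label{sec:related}

The closest earlier results are the non-$k$-safety and PP-hardness
theorems of Yasuoka and Terauchi~\cite{yt} and the upper bound of
Chadha and Ummels~\cite{cu}.  Backes et al.~\cite{bkr} combine self
composition with counting to compute information flow, and Finkbeiner
et al.~\cite{fht} use counting to avoid large self compositions for
bounds on the number of outputs.  Lai et al.~\cite{lai} compute
Shannon entropy precisely, and identify the exponential number of
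counting queries as an obstacle.  Golia et al.~\cite{gjm} avoid that
obstacle by approximating.

Bouland et al.~\cite{bchtv} separate statistical zero knowledge from
PP relative to an oracle.  Their work concerns the quantifier-free
case of our setting, and applies even to coarse approximation of
entropy.  Coarse approximation lies in the polynomial hierarchy,
however, and so cannot give Theorem~\ref{thm:threshold} for every $d$.
We deduce Theorems~\ref{thm:threshold} and~\ref{thm:adaptive} from
Theorem~\ref{thm:universal} and the circuit lower bounds
of~\cite{abfr,green} and~\cite{st}.

Several ingredients of the construction are familiar.  The pigeonhole
argument for equal power sums is classical in the
Prouhet--Tarry--Escott problem (see~\cite{bek}).  Moment matching is
used in lower bounds for entropy estimation~\cite{wy}.  Making a signed
solution nonnegative by adding a large uniform one is an idea from
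design theory~\cite{wilson}.  To our knowledge, it is new that the
Shannon sum can be prescribed to the precision of
Theorem~\ref{thm:universal} with so few secrets.

Theorem~\ref{thm:upper} adapts known techniques.  Finding the sign of
a huge integer by Chinese remaindering follows Allender et
al.~\cite{abkm}, and testing its scale modulo a random prime follows
Goldmann et al.~\cite{ghr}.  Meiburg~\cite{meiburg} recently obtained
$\mathrm{PosSLP}\in\BPP^{\PP}$ by a randomized sign reconstruction that
keeps an outer sum inside the counting oracle.  We use the same idea,
and include a proof of the variant that we need.

\section{Conclusion}
\label{sec:concl}

Counting on two copies of a program decides the min-entropy and
guessing-entropy bounding problems for uniform inputs.  We have shown
that no comparable black-box method decides the exact Shannon problem,
for any constant bound.  With a suitable library, that problem
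captures the second level of the counting hierarchy under randomized
Turing reductions.  Whether it does so without a library remains open.

\appendix
\section{Proofs}
\label{app}

Let $f(c)=c\log c$, so that $f(0)=f(1)=0$.  The integer $K\ge2$ is a
precision parameter.  In the construction, $\poly(K)$ stands for a
power of $K$ whose exponent is an absolute constant.  We use Markov's
inequality: on an interval of length $\Delta$, a polynomial $P$ of
degree at most $r$ satisfies $\max|P'|\le(2r^2/\Delta)\max|P|$.  In
particular, the Chebyshev polynomials, defined by
$T_j(\cos\alpha)=\cos j\alpha$, satisfy $|T_j^{(r)}|\le K^{2r}$ on
$[-1,1]$ for $j\le K$.

The first lemma produces quantities of every magnitude down to
$2^{-K}$ from integers of size $\poly(K)$.

\begin{lemma}
\label{lem:small}
Let $2^{-K}\le\eta\le1$.  There are integers $a_0,\dots,a_L$ and
$y_0,\dots,y_L\ge2$, with $L,|a_i|,y_i\le\poly(K)$, such that
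$\sum_ia_i=\sum_ia_iy_i=0$ and the function $s(z)=\sum_ia_i/(y_i+z)$
satisfies $|s(z)-\eta|\le\eta/2$ for all complex $z$ with $|z|\le1$.
\end{lemma}
\begin{proof}
Let $L=K^{10}$.  The subsets of $\{0,\dots,L\}$ have at most
$(L+2)^{(K+1)^2}<2^{L+1}$ different vectors of power sums of orders
$0,\dots,K$.  Subtracting two subsets with the same vector gives
$e_0,\dots,e_L\in\{-1,0,1\}$, not all zero, such that
$\sum_ie_ip(i)=0$ for every polynomial $p$ of degree at most $K$.
After translating the indices and padding with zeros, we have
$e_0\ne0$.  Put $S(y)=\sum_ie_i/(y+i)$.

The expression $(1-(-i/y)^{K+1})/(y+i)$ is a polynomial of degree $K$
in $i$.  Hence, for $y\ge2L$,
\[
|S(y)|=\Bigl|\sum_ie_i\frac{(-i/y)^{K+1}}{y+i}\Bigr|\le2^{-K-2}<\eta .
\]
On the other hand, $|S(1/(L+1))|\ge(L+1)-L\ge\eta$.  So there is a
largest real $y_*$ with $|S(y_*)|=\eta$.  It lies in $[1/(L+1),2L]$,
and $|S|\le\eta$ on $[y_*,\infty)$.  Changing all signs if necessary,
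assume $S(y_*)=\eta$.

We show that $S$ varies slowly near $y_*$.  Write $S=P/\Pi$, where
$\Pi(y)=\prod_{i=0}^L(y+i)$ and $\deg P\le L$.  Let
$\Delta=(L+1)^{-2}$ and $\rho=\Delta/(2L^2)$.  On $[y_*,y_*+\Delta]$ we
have $\Pi(y)/\Pi(y_*)\le(1+\frac1{L+1})^{L+1}\le3$, and therefore
$|P|\le3\eta\Pi(y_*)$.  Markov's inequality gives
$|P^{(r)}(y_*)|\le3\eta\Pi(y_*)\rho^{-r}$.  For complex $y$ with
$|y-y_*|\le\rho$, Taylor's formula now gives $|P(y)|\le9\eta\Pi(y_*)$,
while
\[
|\Pi(y)|\ge(1-\rho(L+1))^{L+1}\Pi(y_*)\ge\Pi(y_*)/2 .
\]
Thus $|S-\eta|\le19\eta$ on this disc.  By the Schwarz lemma,
$|S(y)-\eta|\le\eta/2$ whenever $|y-y_*|\le\rho/40$.

Let $E$ be the integer $80/\rho$, and set $a_i=Ee_i$ and
$y_i=\lceil Ey_*\rceil+Ei$.  Then $y_i\ge2$ and
$\sum a_i=\sum a_iy_i=0$.  Also $s(z)=S((\lceil Ey_*\rceil+z)/E)$, and
for $|z|\le1$ the argument is within $2/E=\rho/40$ of $y_*$.
\qed
\end{proof}

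\begin{lemma}
\label{lem:scalar}
There is an integer $W\le\poly(K)$ such that, whenever $V\ge1$ and
$v\in[-V,V]$, there are integers $n_1,\dots,n_W$ with
$\sum_c|n_c|\le VW$ and $|v-\sum_cn_cf(c)|\le2^{-K}$.
\end{lemma}
\begin{proof}
For $0\le j\le K+2$, apply Lemma~\ref{lem:small} with precision $K+2$
and $\eta=2^{-j}$.  Since $f''(y)=1/(y\ln2)$, the number
\[
\theta_j=\sum_ia_i\bigl(f(y_i+1)-2f(y_i)+f(y_i-1)\bigr)
 =\frac1{\ln2}\int_{-1}^1(1-|z|)s(z)\,dz
\]
lies in $[2^{-j-1},2^{-j+2}]$.  Divide $|v|$ with remainder by
$\theta_0$, then the remainder by $\theta_1$, and so on.  The first
quotient is at most $2V$, the others are at most $16$, and the last
remainder is less than $2^{-K}$.
\qed
\end{proof}

Next we prescribe many Chebyshev sums at once, using only nonnegative
multiplicities.  A \emph{pair} means a pair $(a,b)$ of integers with
$b\ge1$ and $|a|\le b$.

\begin{lemma}
\label{lem:moments}
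Let $\tau_2,\dots,\tau_K\in[-1,1]$.  There is a list of at most
$\poly(K)$ pairs, with repetitions allowed and each with
$b\le\poly(K)$, such that
\[
\Bigl|\sum_{(a,b)}b\,T_j(a/b)-\tau_j\Bigr|\le2^{-K}
\qquad(2\le j\le K).
\]
\end{lemma}
\begin{proof}
Vectors are indexed by $j=2,\dots,K$, and $\|\cdot\|$ is the maximum
norm.  Let $v(a,b)=(bT_j(a/b))_j$.  Put $D=8K^3$ and
$\Gamma=\{i/D\mid i\in\mathbb Z,\ |i|<D\}$.  Every point of $[-1,1]$ is
within $1/D$ of $\Gamma$.

\smallskip\noindent\emph{Step 1: real combinations.}
We claim that every vector $u$ can be written in each of the forms
\begin{align}
u&=\sum_{t\in\Gamma}\lambda_t\,(T_j(t))_j, &&
 \lambda_t\ge0,\quad\sum_t\lambda_t\le8K\|u\|,\label{eq:pos}\\
u&=\sum_{t\in\Gamma}\lambda_t\,(T_j''(t))_j, &&
 \sum_t|\lambda_t|\le2K\|u\|.\label{eq:signed}
\end{align}
Let $F=\sum_{j=2}^K\xi_jT_j$, so that
$\xi_j=\frac2\pi\int_0^\pi F(\cos\alpha)\cos j\alpha\,d\alpha$.  By the
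separating hyperplane theorem, (\ref{eq:pos}) follows if $F\le1$ on
$\Gamma$ implies $\|\xi\|_1\le8K$, and (\ref{eq:signed}) follows if
$|F''|\le1$ on $\Gamma$ implies $\|\xi\|_1\le2K$.

In the first case, $|F'|\le K^2\|\xi\|_1$ gives $F\le\beta$ on
$[-1,1]$, where $\beta=1+\|\xi\|_1/(8K)$.  Since $F(\cos\alpha)$ has
mean zero, its absolute value has mean at most $2\beta$.  Hence
$|\xi_j|\le4\beta$, and so $\|\xi\|_1\le4K+\|\xi\|_1/2$.  In the second
case, Markov's inequality gives $\max|F''|\le1+(K^2/D)\max|F''|$, and
so $|F''|\le2$ on $[-1,1]$.  Thus $F$ is within $1$ of a linear
function.  A linear function does not affect the integrals for
$j\ge2$, so $|\xi_j|\le2$.  This proves the claim.

\smallskip\noindent\emph{Step 2: signed integer combinations.}
Let $2^{-K}\le\rho\le2D^2$ and $\|u\|\le\rho$.  We approximate $u$ to
within $\rho/2$.  Apply Lemma~\ref{lem:small} with
$\eta=\min(\rho,1)$, and put $\sigma_r=\sum_ia_iy_i^{1-r}$.  Then
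$\sigma_0=\sigma_1=0$ and $s(z)=\sum_{r\ge2}\sigma_r(-z)^{r-2}$.  So
$\sigma_2\in[\eta/2,3\eta/2]$, and Cauchy's estimate for $s-\eta$ gives
$|\sigma_r|\le\eta/2\le\sigma_2$ for $r\ge3$.

Let $b=128K^7$, which is a multiple of $D$.  For $t\in\Gamma$, each
$(tby_i+1,by_i)$ is a pair.  Define
$\gamma_t=\sum_ia_i\,v(tby_i+1,by_i)$.  Its $j$-th coordinate is
\[
\sum_ia_i\,by_i\,T_j\Bigl(t+\frac1{by_i}\Bigr)
 =\sum_{r\ge2}\frac{T_j^{(r)}(t)}{r!}\,b^{1-r}\sigma_r .
\]
Hence, with $\theta=\sigma_2/(2b)\in[\eta/(4b),\eta/b]$,
\[
\gamma_t=\theta\bigl((T_j''(t))_j+\varepsilon_t\bigr),\qquad
\|\varepsilon_t\|\le\sum_{r\ge3}\frac{2K^{2r}b^{2-r}}{r!}
 \le\frac{K^6}b=\frac1{128K}.
\]
Take $\lambda_t$ from (\ref{eq:signed}), and let $n_t$ be
$\lambda_t/\theta$ rounded toward zero.  Then
\[
\Bigl\|u-\sum_tn_t\gamma_t\Bigr\|
 \le|\Gamma|\,\theta K^4+\frac{2K\rho}{128K}
 \le\frac\eta8+\frac\rho{64}\le\frac\rho2,
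\]
and $\sum_t|n_t|\le8Kb\rho/\eta\le\poly(K)$.

Start with $\rho=2D^2$ and repeat this step on the remainder, halving
$\rho$ each time, until $\rho<2^{-K}$.  There are $O(K)$ rounds.  So
there is an integer $W'\le\poly(K)$, depending only on $K$, such that
every $u$ with $\|u\|\le2D^2$ is within $2^{-K}$ of a sum
$\sum n_{a,b}\,v(a,b)$ over the pairs with $b\le W'$, where the
$n_{a,b}$ are integers with $|n_{a,b}|\le W'$.

\smallskip\noindent\emph{Step 3: nonnegative multiplicities.}
Begin with a reserve of $W'$ copies of every pair with $b\le W'$, and
let $z$ be the sum of their vectors.  Then $\|z\|\le\poly(K)$.  Apply
(\ref{eq:pos}) to $\tau-z$, and add $\lfloor\lambda_t/D\rfloor$ copies
of $(tD,D)$ for each $t\in\Gamma$.  The list has length at most
$\poly(K)$, and its sum differs from $\tau$ by at most
$|\Gamma|D\le2D^2$.  This bound does not depend on the size of the
reserve.  So Step~2 corrects the difference to within $2^{-K}$, and
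the reserve keeps every multiplicity nonnegative.
\qed
\end{proof}

We assemble wrappers from \emph{cells}.  A cell is a nonempty set of
secrets with its own label, a string of length $n+1$ starting with
$1$.  Different cells are disjoint.  Depending on at most three values
of a predicate, a secret $h$ in a cell outputs either the label or the
string $0h$.  A secret in no cell outputs $0h$.  The
\emph{contribution} of a cell is $f(c)$, where $c$ is the number of its
secrets that output the label.  As $f(1)=0$, if $\Phi$ is the total
contribution of all cells, then
\begin{equation}
\SE=n-\Phi/2^n. \label{eq:phi}
\end{equation}
For a polynomial $p=\sum p_ix^i$, let $\|p\|_1=\sum|p_i|$.

\begin{lemma}
\label{lem:gadget}
Let $Y$ be a set of size $Z$, where $2\le Z\le K$.  Let $p$ be a real
polynomial of degree at most $K$ with $\|p\|_1\le K^{-2}$.  There are a
family of cells with at most $\poly(K)$ secrets in total and a real $C$
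with $|C|\le\poly(K)$ such that, for every predicate on $Y$ that is
true on a fraction $x\le1/2$ of $Y$, the total contribution is within
$\poly(K)2^{-K}$ of $C+p(x)$.
\end{lemma}
\begin{proof}
Let $Q_t(x)=1-2tx+x^2$.  For a pair $(a,b)$, form a cell from
$b+2(b-a)$ copies of $Y^2$.  In the first $b$ copies, a secret outputs
the label iff the predicate is false at both of its points.  In the
others, it does so iff the predicate is true at its first point.  The
number of secrets that output the label is
\[
Z^2\bigl(b(1-x)^2+2(b-a)x\bigr)=Z^2b\,Q_{a/b}(x).
\]
With $t=a/b$, the cell therefore contributes
\begin{equation}
Z^2b\log(Z^2b)\,Q_t(x)+\frac{Z^2}{\ln2}\,b\,Q_t(x)\ln Q_t(x).
\label{eq:cell}
\end{equation}
For $|t|\le1$ and $|x|<1$ we have
$\ln Q_t(x)=-2\sum_{i\ge1}T_i(t)x^i/i$.  Using
$2tT_i=T_{i+1}+T_{i-1}$, we obtain
\begin{gather*}
Q_t(x)\ln Q_t(x)=2x^2-(2x+x^3)t+\sum_{j\ge2}T_j(t)G_j(x),\\
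\text{where}\quad G_j(x)=\frac{2x^j}{j(j-1)}-\frac{2x^{j+2}}{j(j+1)} .
\end{gather*}
Note that $0\le G_j(x)\le2^{-j}$ for $0\le x\le1/2$.

For $j\ge2$, let $u_j=-\sum(i-1)p_i$, where the sum is over $i>j$ with
$i\equiv j\pmod2$.  Then $u_j=0$ for $j\ge K$.  For $i\ge4$, the
coefficient of $x^i$ in $\sum_{j\ge2}\frac j2u_jG_j$ is
$(u_i-u_{i-2})/(i-1)=p_i$.  So this sum differs from $p$ by a
polynomial of degree at most three.  Apply Lemma~\ref{lem:moments} to
$\tau_j=\frac{\ln2}{Z^2}\cdot\frac j2u_j\in[-1,1]$, and take one cell
for each pair in the list.  When (\ref{eq:cell}) is summed over the
list, the indices $j\le K$ cause an error of at most $2Z^22^{-K}$, and
the indices $j>K$ add at most $2Z^22^{-K}\sum b$ in absolute value.  So
the total is within $\poly(K)2^{-K}$ of
\[
p(x)+\beta_0+\beta_1x+\beta_2x^2+\beta_3x^3
\]
for some reals $\beta_r$ that are independent of $x$ and satisfy
$|\beta_r|\le\poly(K)$.

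It remains to cancel $\beta_rx^r$ for $r=1,2,3$.  Given $c\ge1$, take a
separate cell of $c$ secrets for each tuple in $Y^r$.  If all its
secrets output the label exactly when the predicate is true at every
point of the tuple, these cells together contribute $Z^rx^rf(c)$.
With the opposite condition, they contribute $Z^r(1-x^r)f(c)$.  Apply
Lemma~\ref{lem:scalar} to $v=-\beta_r/Z^r$.  Add $n_c$ groups of the
first kind if $n_c>0$, and $|n_c|$ groups of the second kind if
$n_c<0$.  This cancels $\beta_rx^r$ up to an error of $Z^r2^{-K}$, uses
at most $\poly(K)$ secrets, and changes the constant term by at most
$\poly(K)$.
\qed
\end{proof}

\begin{proofof}{Theorem~\ref{thm:universal}}
Let $R=2^m$, $Z=2R$, and $N=2^n$.  For each $u$, extend
$\psi(u,\cdot)$ by $R$ dummy points at which it is false.  Its density
is then $x_u=\#\psi(u)/Z\le1/2$.  Let $P_u$ be the polynomial of degree
at most $R$ with $P_u(g/Z)=w_u(g)$ for $g=0,\dots,R$.  Each Lagrange
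polynomial $\prod_{g'\ne g}(Zx-g')/(g-g')$ has $\|\cdot\|_1$ at most
$(3R)^R$, so $\|P_u\|_1\le(R+1)(6R)^R$.  Put
\[
K=K_0R^2,\qquad\delta=\frac1{K^2(R+1)(6R)^R},
\]
where $K_0$ is an absolute integer constant.  Apply
Lemma~\ref{lem:gadget} to $\delta P_u$ for every $u$, using disjoint
cells.  Together they have at most $\poly(K)$ secrets, and they
contribute
\[
C+\delta\sum_uw_u(\#\psi(u))
\]
up to an error $\epsilon\le\poly(K)2^{-K}$.  Here $C$ is independent of
$\psi$ and $|C|\le\poly(K)$.  Since $\log(1/\delta)=O(R^2+\log K)$, a
sufficiently large $K_0$ ensures $\epsilon+2^{-K}<\delta/2$ for all
$m$.

We now add \emph{constant cells}, whose secrets always output the
label, with total contribution within $2^{-K}$ of
$N(n-q)-C-\delta/2$.  Take $W$ from Lemma~\ref{lem:scalar}, and start
with a reserve of $2W$ constant cells of each size $1,\dots,W$.  The
amount still to be supplied is
\[
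\omega=N(n-q)-C-\delta/2-2W\sum_{c\le W}f(c).
\]
As $\poly(K)=2^{O(m)}$, we have $0\le\omega\le f(N)-qN/2$ for all
$n\ge\kappa m$, provided that $\kappa$ is large enough in terms of $q$.
Let $c_0$ be the largest positive integer with $f(c_0)\le\omega$.  Then
$c_0<N$.  Since $f'\le n+2$ on $[1,N]$,
\[
0\le\omega-f(c_0)<n+2,\qquad N-c_0\ge\frac{qN}{2(n+2)} .
\]
Add one constant cell of size $c_0$.  Then add at most $(n+2)/2$
constant cells of size $2$, each contributing $2$, so that the
remaining amount lies in $[0,2)$.  Finally, apply
Lemma~\ref{lem:scalar} to this amount with $V=2$, and change the number
of reserve cells of size $c$ to $2W+n_c\ge0$.

Apart from the cell of size $c_0$, we have used at most $\poly(K)+n+2$
secrets.  This is at most $qN/(2(n+2))$ if $\kappa$ is large enough.
So all the cells fit into $\{0,1\}^n$ and define a wrapper.  Its total
contribution satisfies
\[
\Bigl|\Phi-N(n-q)-\delta\Bigl(\sum_uw_u(\#\psi(u))-\frac12\Bigr)\Bigr|
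 <\frac\delta2 .
\]
By (\ref{eq:phi}), $\SE\le q$ iff $\Phi\ge N(n-q)$.  The sum over $u$
is an integer, so this holds iff the sum is positive.  Lastly,
$|\SE-q|\le\delta(R2^R+1)\le2^{-R}$.
\end{proofof}

The next lemma connects counting queries with circuits.  Gates have
unbounded fan-in.

\begin{lemma}
\label{lem:circuit}
Let $\wrap$ be an $(m,n)$-wrapper, and let every value of $\psi$ be a
constant or a bit of an input string $x$.  The value of a
$(k,d)$-query on $\wrap^\psi$ is the number of true outputs among at
most $2^{kn}$ AND/OR circuits over the literals of $x$.  These circuits
have depth at most $d+2$ and total size $2^{O(kn)}$, with an absolute
implied constant.
\end{lemma}
\begin{proof}
A trace is determined by its secret and three bits of $x$.  So, for
fixed secrets $h_1,\dots,h_k$, the relation $\phi$ is a function of at
most $3k$ bits, and has a DNF with at most $2^{3k}$ terms.  Each
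quantifier block becomes one layer of AND or OR gates over the choices
of secrets.  There is one output for each $(h_1,\dots,h_j)$.
\qed
\end{proof}

\begin{proofof}{Theorem~\ref{thm:threshold}}
We use the following result of Green~\cite{green} and Aspnes et
al.~\cite{abfr}.  For every fixed depth there is $\gamma>0$ such that,
for large $R$, a circuit of that depth with a majority gate at the
output and AND/OR gates over literals elsewhere needs size at least
$2^{R^\gamma}$ to compute the parity of $R$ bits or its complement.

Let $m=\lfloor n/\kappa\rfloor$ and $R=2^m$.  Apply
Theorem~\ref{thm:universal} with $w_{0^m}(g)=g\bmod2$ and all other
$w_u$ zero.  Let the values $\psi(0^m,y)$ be the $R$ bits of $x$, and
let the other values of $\psi$ be $0$.  Then $\SE(\wrap^\psi)\le q$ iff
$x$ has odd parity.  Suppose that the bound is a $(k,d)$-counting
property.  A threshold on a count is a majority gate padded with
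constants, so Lemma~\ref{lem:circuit} gives a circuit of the above kind
with depth $d+3$ and size $2^{O(kn)}$.  Hence $k=\Omega(R^\gamma/n)$,
which exceeds $2^{cn}$ for $c=\gamma/(2\kappa)$ and large $n$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:adaptive}}
The Razborov--Wigderson function~\cite{rw} on $\nu$ bits is
$\mathrm{RW}_\nu(x)=\sigma(x)\bmod2$, where
\[
\sigma(x)=\sum_{i=1}^a\;\bigwedge_{j=1}^s\;\bigoplus_{l=1}^rx_{ijl},
\qquad asr\le\nu,\quad s\le\log\nu .
\]
We use the following weakening of Servedio and
Tan~\cite[Theorem~4]{st}.  There are a choice of $a,s,r$ for each $\nu$
and an absolute constant $\tau>0$ such that, for every fixed depth and
all large $\nu$, the following holds.  A circuit of that depth and of
size at most $\nu^{\tau\log\nu}$, consisting of AND, OR, and NOT gates
and at most $\nu^{1/5}$ arbitrary symmetric gates, agrees with
$\mathrm{RW}_\nu$ on at most a fraction $1/2+2^{-\nu^{1/5}}$ of the
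inputs.

Let $m=\lfloor n/\kappa\rfloor$ and $\nu=2^{\lfloor m/2\rfloor-1}$.  For
$S\subseteq\{1,\dots,s\}$, let $g_{i,S}=\sum_{j\in S}\sum_lx_{ijl}$.
The parity of a sum $g$ is $(1-(-1)^g)/2$.  Expanding the conjunctions
as products therefore gives
\[
2^s\sigma(x)=\sum_{i,S}(-1)^{|S|+g_{i,S}} .
\]
There are at most $\nu^2<2^m$ pairs $(i,S)$.  Assign a different $u$ to
each.  Let $\psi(u,\cdot)$ list the bits counted by $g_{i,S}$, padded
with zeros, and put $w_u(g)=(-1)^{|S|+g}$.  For
$\theta\in\{0,\dots,a\}$, give one further $u$ the constant weight
$-2^s\theta$, and give the others weight $0$.  For these $u$, let
$\psi(u,\cdot)=0$.  Theorem~\ref{thm:universal} yields a wrapper
$\wrap_\theta$ with $\SE(\wrap_\theta^\psi)\le q$ iff
$\sigma(x)>\theta$.

Suppose that the procedure makes at most $2^{cn}$ queries.  Binary
search over $\theta$, with a majority vote over $O(n)$ runs at each
step, computes $\mathrm{RW}_\nu(x)$ with error at most $1/3$.  After
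fixing the random choices, we have a decision tree of depth at most
$t=O(n^22^{cn})$ that is correct on at least two thirds of the inputs.
Its nodes ask for values of queries on the programs
$\wrap_\theta^\psi$.  These values lie between $0$ and $2^{cn^2}$, so
there are at most $\Lambda=2^{(cn^2+1)t}$ leaves.  For some leaf, the
probability of reaching it and being correct thus exceeds the
probability of reaching it and being wrong by at least $1/(3\Lambda)$.

Consider the function that outputs the answer of this leaf on the
inputs that reach it, and the better constant on all other inputs.  It
agrees with $\mathrm{RW}_\nu$ on a fraction at least
$1/2+1/(6\Lambda)$.  Reaching the leaf is a conjunction of at most $t$
conditions, each saying that a query has a specified value.  By
Lemma~\ref{lem:circuit}, the function has a circuit of depth $d+O(1)$
and size $t2^{O(cn^2)}$ with at most $t$ symmetric gates.  Since
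$\log\nu=n/(2\kappa)-O(1)$, this contradicts the quoted bound for large
$n$ if $c$ is small enough in terms of $\kappa$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:hard}}
Tor\'an's characterization of the counting hierarchy by counting
quantifiers~\cite{toran} relativizes.  So, for every $B$, the following
problem is many-one complete for $\PP^{\PP^B}$.  Given a circuit
$\psi(u,y)$ with $B$-gates, where $u,y\in\{0,1\}^m$, decide whether
more than half of the strings $u$ satisfy $\#\psi(u)>2^{m-1}$.

For each $m$, apply Theorem~\ref{thm:universal} with $n=\kappa m$,
taking $w_u(g)=1$ for $g>2^{m-1}$ and $w_u(g)=-1$ otherwise.  The
resulting wrapper $\wrap_m$ depends only on $m$ and $q$.  For each
secret $h$, it is described by a record of $O(m)$ bits, which lists the
three arguments and the eight possible outputs.  Let $\tab$ consist of
the encodings of the triples $(1^m,h,i)$ for which bit $i$ of this
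record is $1$.

Given $\psi$, construct the program that reads the record of its secret
from $\tab$, evaluates $\psi$ three times gate by gate, and selects the
output.  This is a loop-free program with library $B$, it is
constructed in polynomial time, and it computes $\wrap_m^\psi$.  Its
flow is at most $q$ iff $\psi$ is a positive instance.  For rational
$q$, the condition $\SE\le q$ is a comparison of integers, so a
suitable $\wrap_m$ can be found by exhaustive search.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:upper}}
Let $\mathcal C$ be a complete set for $\PP^A$.  The class
$\FP^{\mathcal C}$ contains $\#\mathrm P^A$ and, by Toda's
theorem~\cite{toda}, $\FP^{\mathrm{PH}}$.  We call a number
\emph{exponential} if it is at most $2$ to a polynomial in the length
of the instance.

\smallskip\noindent\emph{Step 1: reduction to the sign of a sum.}
Let $M$ have $n$ input bits, of which $n_H$ are secret, and let
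$q=\alpha/\beta$ with positive integers $\alpha,\beta$.  For an input
$z=(h,\ell)$, the number $c(z)=c_{M(z),\ell}$ is a $\#\mathrm P^A$
function.  We have $\SE(M)\le q$ iff
\[
\Lambda=\beta\sum_z\ln c(z)+(\alpha-\beta n_H)2^n\ln2\;\ge\;0 .
\]
Write this as $\Lambda=\sum_eb_e\ln c_e$, with integers $b_e$ and
$1\le c_e\le D$, where $D=2^{n+1}$.  Let $E=1+(n+1)\sum_e|b_e|$, which
is exponential and at least $D/2$.  Now $\Lambda$ is the logarithm of a
ratio of positive integers that are at most $2^{E-1}$.  So $\Lambda<0$
implies $\Lambda\le-2^{1-E}$.  Thus $\Lambda+2^{-E}$ has absolute value
at least $2^{-E}$, and it is positive iff $\SE(M)\le q$.

Truncate the series
\[
\ln c=\sum_{i\ge1}\frac{(D-1)^i-(D-c)^i}{iD^i}
\]
after $I=4ED$ terms.  The resulting error in $\Lambda$ is at most
$ED\exp(-4E)<2^{-E}$.  Hence the integer
\[
X=I!\,D^I2^{-E}+\sum_e\sum_{i\le I}
 b_e\,\frac{I!}i\,D^{I-i}\bigl((D-1)^i-(D-c_e)^i\bigr)
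\]
is nonzero, and it is positive iff $\SE(M)\le q$.  Write
$X=\sum_gX_g$ for this sum of exponentially many integers.  We can
compute an exponential $J$ with $|X|\le2^J$.

\smallskip\noindent\emph{Step 2: residues.}
Let $p$ be a prime given in binary.  A product of exponentially many
polynomial-time computable units modulo $p$ can be computed in
$\FP^{\mathcal C}$.  Indeed, a generator of the multiplicative group
can be found with a PH oracle.  The sum of the discrete logarithms of
the factors is then a $\#\mathrm P$ function: guess the index of a
factor, its logarithm in $\{0,\dots,p-2\}$, and a smaller nonnegative
integer.  In particular, for $p>I$, both $I!\bmod p$ and $X_g\bmod p$
are computable in $\FP^{\mathcal C}$.

\smallskip\noindent\emph{Step 3: the sign.}
By Chebyshev's estimates, we can choose an exponential $P\ge4$ such
that the product $\Pi$ of the primes in $(I,P]$ satisfies
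$2^{J+2}\le\Pi\le4^P$.  For $0\le j\le2P+1$, let $Y_j=2^jX/\Pi$.  Then
$|Y_0|\le1/4$ and $|Y_{2P+1}|\ge2$.

Let $s>P$ be an exponential prime.  For each prime $p$ dividing $s\Pi$,
let $u_p$ be the inverse of $s\Pi/p$ modulo $p$.  It is computable in
$\FP^{\mathcal C}$ by Step~2.  The Chinese remainder theorem gives
\[
\frac{Y_j}s\equiv\sum_{p\mid s\Pi}\;\sum_g
 \frac{(2^jX_gu_p)\bmod p}p\pmod1 .
\]
This is one exponential sum of fractions computable in
$\FP^{\mathcal C}$.  After truncating each fraction to polynomially many
bits and scaling, it is a $\#\mathrm P^{\mathcal C}$ function.  So, with
a $\PP^{\mathcal C}$ oracle, we can compute a rational
$\tilde Y_j\in[-s/2,s/2)$ that is within $1/10$ of $Y_j$ modulo $s$.  If
$|Y_j|\le2$, then $|\tilde Y_j-Y_j|\le1/10$.

Report $j$ as \emph{small} if $|\tilde Y_j|\le1/2$.  If $|Y_j|>1$ and
$j$ is reported small, then $s$ divides one of the at most two integers
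within $3/5$ of $Y_j$.  These integers are nonzero and have exponential
bit length, so they have only exponentially many prime divisors.
Drawing $s$ at random from the primes in a sufficiently long
exponential interval makes this event exponentially unlikely.

Now use binary search, with a fresh $s$ for each tested index.  With
high probability, every index reported small has $|Y_j|\le1$.  In that
case $0$ is reported small and $2P+1$ is not, so polynomially many
tests find $j$ such that $j$ is reported small and $j+1$ is not.  Then
$|Y_{j+1}|\le2$ and $|\tilde Y_{j+1}|>1/2$, and therefore
$\tilde Y_{j+1}$ has the sign of $X$.
\end{proofof}

\end{document}
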